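# Deterministic Truthful Mechanisms with Optimal Regret for Stochastic Multi-Armed Bandit Procurement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A center repeatedly buys services from agents whose costs are private and whose qualities must be learned. Deterministic mechanisms that are truthful for every realization are commonly held to lose order $T^{2/3}$ in welfare over $T$ rounds. We show that this loss is avoidable if unselected agents may be paid a retainer.

Our first mechanism, RET-C, is deterministic, individually rational, and dominant strategy truthful even for agents who know all future outcomes. With $k$ agents its regret is $O(\sqrt{kT\log k})$, and each agent's retainer per round is $\tilde O((k/T)^{1/4})$. It also handles multi-parameter costs and combinatorial purchases. Our second mechanism, RET-I, makes every index policy truthful when outcomes are indexed by job rather than by round. This gives the minimax regret $O(\sqrt{kT})$ or the Lai–Robbins constant.

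We then prove that retainers are necessary, and that for fixed $k$ those of RET-C are optimal up to a constant factor. Finally, no transfers can do the same for pay-per-click auctions, where the $T^{2/3}$ barrier originated.

**Keywords:** Multi-armed Bandit, Mechanism Design, Procurement, Groves Payments

## 1. INTRODUCTION

A center needs a service in each of $T$ rounds and can buy it from any of $k$ agents. Hiring agent $i$ yields value $M$ with unknown probability $\mu_i$, and costs the agent a private amount $c_i$. The center wishes to maximize social welfare. This is the procurement model of Ghalme, Jain, Gujar and Narahari [10]. With known costs it is a multi-armed bandit (MAB) problem, with regret $\Theta(\sqrt{kT})$ in the worst case and $O(\log T)$ on a fixed instance.

With private costs, existing mechanisms take one of three routes. (1) *Explore, then commit*: this is deterministic and exactly truthful, with regret $\tilde O(k^{1/3}T^{2/3})$ [5, 7, 8]. (2) *Randomize*: this gives regret $\tilde O(\sqrt{kT})$ [4, 13], but truthfulness holds only in expectation and payments vary widely [21]. (3) *Weaken the goal*: one assumes myopic agents [10], accepts approximate truthfulness [7, 14], or ignores small welfare gaps [19].

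The usual reason for leaving the first route is the $\Omega(T^{2/3})$ lower bound of Babaioff, Sharma and Slivkins [5], and its revenue counterpart by Devanur and Kakade [8]. Those bounds concern pay-per-click auctions that are *normalized*, meaning that the worst type earns zero. Ghalme et al. ask whether deterministic payments can support stronger incentive properties than theirs. We show that they support the strongest one, at the optimal regret rate in $T$. The work has three parts.

**Paying the Agents Who Are Not Selected.** A second price depends on the runner-up, whom a good learner rarely observes. This is the informational obstacle of [5, 14]. A Groves payment [11], however, needs only the score of the *winner*. The runner-up enters through a term that is irrelevant to incentives. We replace that term by a conservative estimate from a short warm-up, and the slack becomes a retainer. Bid-independent pricing data also appear in [7], and confidence margins in prices appear in [10, 14]. None of these obtains exact truthfulness with $\sqrt T$ regret. The dynamic Groves mechanisms of [1, 6] need a prior and are truthful in expectation under it.

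**Scores That No Bid Can Influence.** Groves payments require scores that do not depend on the bids, yet the bids decide which data are seen. We define the scores from the entire table of outcomes, including entries that are never seen. We then limit how far the scores can move, so that unseen entries affect neither the winner nor its score. Designated rounds and nested confidence intervals come from the NewCB rule of Babaioff, Kleinberg and Slivkins [4], where they yield monotonicity. For index policies we use Weber's prevailing charge [20].

**The Size of the Retainer.** Retainers cancel from welfare, but the center must fund them. We determine how large they must be at a given level of regret.

### 1.1 Contributions

For RET-C we prove that:

- (a) the regret is $O(\sqrt{kT\log k})$ (Theorem 2);
- (b) utilities converge in mean square to the full-information VCG utilities (Theorem 3);
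- (c) payments are individually rational and bounded on every realization (Theorem 4);
- (d) truthful bidding maximizes an agent's utility in every round at once, on every realization (Theorem 5).

To our knowledge, no earlier deterministic, exactly truthful mechanism for this model has worst-case regret $o(T^{2/3})$. The closest result, by Chen, Feng and Zhao [7], has regret $\tilde O(\sqrt T)$, but only bounds the gain from lying by $\tilde O(T^{3/4})$, under a margin condition. Our results also hold for multi-parameter costs. In multi-parameter pay-per-click auctions, truthfulness for every realization essentially forces the allocation to ignore the bids [3].

RET-I implements any index policy without changing its allocation (Theorems 6 and 7). One such policy attains the Lai–Robbins constant, the guarantee for which Thompson sampling is known [15].

Two lower bounds complete the picture. Regret $R$ well below $k^{1/3}T^{2/3}$ forces total retainers $\Omega(k^{3/2}T/\sqrt R)$, and for fixed $k$ we find the exact order (Theorem 8, Corollary 1). In pay-per-click auctions, regret $\tilde\Omega(T^{2/3})$ persists under arbitrary transfers (Theorem 9).

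## 2. THE MODEL

There are $k\ge2$ agents, $d$ services and $T\ge d$ rounds. Service $e$ has unknown quality $\mu_e\in[0,1]$. In round $t$ the center picks an alternative $a_t$ from a finite set $A$. Alternative $a$ uses a set $S(a)$ of services. For each service $e$ we fix an alternative $a^e$ that uses it.

The center's expected value from $a$ is $V(a,\mu)$. The function $V$ is known, and for all $x,y\in[0,1]^d$,
$$|V(a,x)-V(a,y)|\le B\max_{e\in S(a)}|x_e-y_e|,\tag{1}$$
where an empty maximum is $0$. Agent $i$ has a private cost function $c_i:A\to\mathbb R$. It belongs to a known set that has a pointwise largest member $\bar c_i$, the *ceiling*. Agent $i$ bids a function $b_i$ from this set. We write $b(a)=\sum_i b_i(a)$ and $b_{-i}(a)=\sum_{j\ne i}b_j(a)$, and likewise $c(a)$.

The model of [10] is the **basic setting**. There $d=k$, alternative $i$ hires agent $i$, $S(i)=\{i\}$, $V(i,\mu)=M\mu_i$ and $B=M$. Agent $i$ incurs a scalar cost $c_i\in[c_{\min},c_{\max}]$ when hired and nothing otherwise. The general model also covers teams, agents who own several services, and nonlinear values such as the accuracy of a majority vote.

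Let $\Delta(a)=\max_{a'}[V(a',\mu)-c(a')]-[V(a,\mu)-c(a)]$. The regret under truthful bidding is $\mathcal R_T=\mathbb E\sum_t\Delta(a_t)$.

| Symbol | Meaning |
|---|---|
| $\Delta_{\max},\ \Delta_{\min}$ | Largest gap, smallest positive gap |
| $p_{i,t}$ | Payment to agent $i$ in round $t$ |
| $u_{i,t}=p_{i,t}-c_i(a_t)$ | Utility in round $t$ |
| $U_i(b;X;c_i)=\sum_t u_{i,t}$ | Total utility with bids $b$, realization $X$, cost $c_i$ |
| $N_i$ | Number of jobs given to agent $i$ (basic setting) |
| $\mathrm{kl}(x,y)$ | Bernoulli relative entropy, taken as $\infty$ if $y>1$ |

Table 1: Notation

### 2.1 Some Definitions

**DEFINITION 1 (Realization).** A realization is a table $X\in\{0,1\}^{d\times T}$. In round $t$ the center observes $X_{e,t}$ for $e\in S(a_t)$ only. Expectations refer to independent entries $X_{e,t}\sim\mathrm{Bernoulli}(\mu_e)$.

**DEFINITION 2 (Deterministic Mechanism).** A mechanism is deterministic if its choices and payments are measurable functions of the bids and the entries observed so far.

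#### 2.1.1 Assumptions in the Model

Costs are constant over time, as in [10]. Bids are collected once, before round 1, as in [4, 5, 7]. The center knows $T$ and may pay any agent in any round. Agents need not be myopic or risk neutral.

### 2.2 Game Theoretic Properties

**DEFINITION 3 (Ex-Post Dominant Strategy Incentive Compatible, EPIC).** A mechanism is EPIC if, for all $i,c_i,b_i,b_{-i}$ and $X$,
$$U_i(c_i,b_{-i};X;c_i)\ge U_i(b_i,b_{-i};X;c_i).$$
It is *round-wise EPIC* if the inequality holds for each $u_{i,t}$ separately.

Round-wise EPIC covers every agent who prefers more utility in each round to less, whatever its discounting, risk attitude or knowledge of $X$.

**DEFINITION 4 (Ex-Post Individually Rational, EPIR).** A mechanism is EPIR if a truthful agent has $u_{i,t}\ge0$ for all $t$, $b_{-i}$ and $X$.

**DEFINITION 5 (Retainer).** The retainer of agent $i$ is the utility of its worst type, $s_i=U_i(\bar c_i,b_{-i};X;\bar c_i)$. A mechanism is *normalized* if all retainers are identically zero.

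In the basic setting, Myerson's identity [18] gives, for every EPIC mechanism and every $X$,
$$U_i(c_i,b_{-i};X;c_i)=s_i+\int_{c_i}^{c_{\max}}N_i(z,b_{-i};X)\,dz.\tag{2}$$
Both terms on the right may depend on unobserved entries. Only their sum must be observable, and this is the freedom we use.

## 3. PROPOSED MECHANISMS: RET-C AND RET-I

### 3.1 Allocation Rule Based on Clipped Estimates

Fix an integer $n$ with $1\le n\le T/d$. Write each round as $t=rd+e$ with $r\ge0$ and $1\le e\le d$. We say that $t$ lies in *cycle* $r$ and is *designated* to service $e$. Cycles $0,\dots,n-1$ form the warm-up, in which $a_t=a^e$.

For $1\le r\le T/d$, put
$$Y_{e,r}=\frac1r\sum_{s=0}^{r-1}X_{e,sd+e},\qquad w_r=\sqrt{\frac{\ln(2T/r)}{r}}.$$
The widths $w_r$ decrease in $r$. Define *reference estimates* by $m_{e,n}=Y_{e,n}$ and
$$m_{e,r+1}=\text{the point nearest to }Y_{e,r+1}\text{ within distance }w_r-w_{r+1}\text{ of }m_{e,r}.\tag{3}$$
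The vectors $m_r$ lie in $[0,1]^d$. For $t=rd+e>nd$, define the score
$$\phi_t(a)=V(a,m_r)+\begin{cases}+Bw_r&\text{if }e\in S(a),\\-Bw_r&\text{otherwise.}\end{cases}\tag{4}$$
The *reference rule* picks a maximizer of $\phi_t(a)-b(a)$. Ties go first to alternatives that use $e$, and then follow a fixed order.

The scores depend on $X$ but not on the bids. By (1) and (3),
$$|\phi_t(a)-V(a,m_n)|\le B(w_n-w_r)+Bw_r=Bw_n.\tag{5}$$

The center cannot compute all of $m_r$, since it misses some designated entries. The *actual rule* uses estimates $\tilde m_r$ in place of $m_r$, starting from $\tilde m_n=m_n$. Coordinate $e$ is updated as in (3) as long as $e$ has been used in all of its designated rounds. After the first miss it is frozen. We show that this substitution changes nothing.

**LEMMA 1.** *Let $x_n,x_{n+1},\dots\in[0,1]^d$ satisfy $\|x_{r+1}-x_r\|_\infty\le w_r-w_{r+1}$. Put*
$$G_r(a)=V(a,x_r)-b(a),\quad G_r^*=\max_aG_r(a),\quad A_r=\{a:G_r^*-G_r(a)\le2Bw_r\}.$$
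*Run the reference rule in round $rd+e$ with $x_r$ in place of $m_r$. Then:*

1. *$A_{r+1}\subseteq A_r$.*
2. *Every maximizer of the rule's objective lies in $A_r$.*
3. *If some alternative in $A_r$ uses $e$, then the chosen alternative uses $e$.*

PROOF. By (1), each $G_r(a)$ changes by at most $B(w_r-w_{r+1})$ from cycle $r$ to cycle $r+1$, and so does the maximum. Hence $a\in A_{r+1}$ implies
$$G_r^*-G_r(a)\le2Bw_{r+1}+2B(w_r-w_{r+1})=2Bw_r.$$
This proves part 1.

The objective is $G_r(a)\pm Bw_r$, so its maximum is at least $G_r^*-Bw_r$. Outside $A_r$ it is strictly below $G_r^*-Bw_r$. This proves part 2.

An alternative in $A_r$ that uses $e$ has objective at least $G_r^*-Bw_r$. An alternative that does not use $e$ has objective at most $G_r^*-Bw_r$. The tie-breaking rule gives part 3. □

**THEOREM 1.** *For every $b$, $X$ and $t>nd$, the actual rule and the reference rule choose the same alternative $a_t$ and give it the same score $\phi_t(a_t)$.*

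PROOF. Both $m$ and $\tilde m$ satisfy the hypothesis of Lemma 1. Write $G_r,A_r$ and $\tilde G_r,\tilde A_r$ for the corresponding objects, and let $E_r=\bigcup_{a\in A_r}S(a)$. We prove by induction on $r\ge n$ that:

- $\tilde A_r=A_r$;
- each $e\in E_r$ was used in all its designated rounds before cycle $r$, and $\tilde m_{e,r}=m_{e,r}$.

The warm-up gives the case $r=n$. Assume the claim for $r$. By part 3 applied to $\tilde m$, each $e\in E_r$ is used in its designated round of cycle $r$. Hence $\tilde m_{e,r+1}=m_{e,r+1}$ for $e\in E_r$, and (1) gives $\tilde G_{r+1}=G_{r+1}$ on $A_r$.

By part 1, both $\tilde A_{r+1}$ and $A_{r+1}$ lie in $A_r$. In particular, both functions attain their maxima in $A_r$, so the maxima are equal. Therefore $\tilde A_{r+1}=A_{r+1}$. Since $E_{r+1}\subseteq E_r$, the induction is complete.

In cycle $r$ the two scores thus agree on $A_r$. By part 2, this set contains all maximizers of both objectives. □

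To analyze regret, let
$$\Xi=\max_e\ \max_{1\le r\le T/d}\big(|Y_{e,r}-\mu_e|-w_r\big)_+.$$

**LEMMA 2.** *For all $r\ge n$, $\|m_r-\mu\|_\infty\le w_r+\Xi$. Moreover, $\mathbb E\,\Xi\le7\sqrt{d/T}$ and $\mathbb E\,\Xi^2\le3d\ln(2T)/T$.*

PROOF. We prove the first claim by induction, one coordinate at a time. It holds whenever $m_{e,r}=Y_{e,r}$, in particular for $r=n$. If $m_{e,r+1}<Y_{e,r+1}$, then $m_{e,r+1}\le\mu_e+w_{r+1}+\Xi$, and
$$m_{e,r+1}=m_{e,r}+w_r-w_{r+1}\ge\mu_e-w_{r+1}-\Xi.$$
The case $m_{e,r+1}>Y_{e,r+1}$ is symmetric.

Let $q$ range over the powers of two in $[1,T/d]$. For $q\le r<2q$ and $x\ge0$,
$$r(w_r+x)\ge\lambda:=\sqrt{q\ln(T/q)}+qx.$$
By Hoeffding's maximal inequality [12], the centered partial sums of at most $2q$ independent $[0,1]$ variables exceed $\lambda$ in absolute value with probability at most $2\exp(-\lambda^2/q)$. A union bound over services and $q$ gives
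$$\mathbb P(\Xi>x)\le\frac{2d}{T}\sum_q q\exp(-qx^2).$$
Integrating, $\mathbb E\,\Xi\le(\sqrt\pi\,d/T)\sum_q\sqrt q\le7\sqrt{d/T}$ and $\mathbb E\,\Xi^2\le(2d/T)\log_2(2T)\le 3d\ln(2T)/T$. □

**THEOREM 2.** *The allocation rule satisfies*
$$\mathcal R_T\le nd\,\Delta_{\max}+\min\left\{B\sqrt{dT}\Big(8\sqrt{2+\ln 2d}+14\Big),\ \frac{176B^2d\ln(2T)}{\Delta_{\min}}\right\}.$$
*In particular, $n=\lfloor\sqrt{T/d}\rfloor$ gives $\mathcal R_T=O\big((B+\Delta_{\max})\sqrt{dT\ln2d}\big)$.*

PROOF. The warm-up costs at most $nd\Delta_{\max}$. In cycle $r\ge n$ we have $a_t\in A_r$, so (1) and Lemma 2 give
$$\Delta(a_t)\le4Bw_r+2B\Xi.\tag{6}$$
By the Cauchy–Schwarz inequality,
$$\sum_{r\le T/d}w_r\le\int_0^{T/d}\sqrt{\frac{\ln(2T/x)}x}\,dx\le2\sqrt{(T/d)(2+\ln2d)}.$$
Each cycle has at most $d$ rounds. Summing (6) and using Lemma 2 gives the first bound.

A positive gap is at least $\Delta_{\min}$, and by (6) it is at most $\max\{8Bw_r,4B\Xi\}$. Therefore
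$$\Delta(a_t)\le8Bw_r\,\mathbb 1\{8Bw_r\ge\Delta_{\min}\}+16B^2\Xi^2/\Delta_{\min}.$$
Let $L=\ln(2T)$. Since $w_r\le\sqrt{L/r}$, the indicator vanishes for $r>64B^2L/\Delta_{\min}^2$. The first terms thus sum to at most $128B^2dL/\Delta_{\min}$. The second terms have total expectation at most $48B^2dL/\Delta_{\min}$. □

### 3.2 MAB Mechanism: RET-C

Let $\Psi(x;b)=\max_a[V(a,x)-b(a)]$. RET-C combines the actual rule with the payments below. By Theorem 1, the center can compute them from what it has observed.

> **Algorithm 1: Mechanism RET-C**
>
> **Input:** horizon $T$, warm-up length $n$, bids $b$.
>
> 1. In each round $t=rd+e\le nd$, choose $a^e$ and pay each agent $i$ the amount $\bar c_i(a^e)$.
> 2. For each $i$, set $H_i=\Psi(m_n;\bar c_i,b_{-i})-Bw_n$.
> 3. In each round $t>nd$, choose $a_t$ by the actual rule and pay each agent $i$
> $$p_{i,t}=\phi_t(a_t)-b_{-i}(a_t)-H_i.$$

If the qualities were known, VCG with the ceilings as reserve prices would give agent $i$ the utility $u_i^*=\Psi(\mu;c)-\Psi(\mu;\bar c_i,c_{-i})$ in each round.

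**THEOREM 3.** *Under truthful bidding, for every $i$ and $t>nd$,*
$$\mathrm{var}(u_{i,t})\le\mathbb E(u_{i,t}-u_i^*)^2\le56B^2\ln(2T)/n.$$

PROOF. We have $u_{i,t}=\max_a[\phi_t(a)-c(a)]-H_i$. By (5), this is within $2Bw_n$ of $\Psi(m_n;c)-\Psi(m_n;\bar c_i,c_{-i})$. By (1) and Lemma 2, the latter is within $2B(w_n+\Xi)$ of $u_i^*$. Hence $(u_{i,t}-u_i^*)^2\le32B^2w_n^2+8B^2\Xi^2$. Now use Lemma 2 and $d/T\le1/n$. □

**THEOREM 4.** *For every $b$, $X$, $i$ and $t$,*
$$b_i(a_t)\le p_{i,t}\le\bar c_i(a_t)+2Bw_n.$$
*Hence RET-C is EPIR and $0\le s_i\le2BTw_n$.*

PROOF. The claim is clear in the warm-up. For $t>nd$, let
$$D=\max_a[\phi_t(a)-\bar c_i(a)-b_{-i}(a)]-H_i.$$
By (5), $0\le D\le2Bw_n$. Taking $a=a_t$ shows that $p_{i,t}-\bar c_i(a_t)\le D$. Since $b_i\le\bar c_i$,
$$p_{i,t}-b_i(a_t)=\max_a[\phi_t(a)-b(a)]-H_i\ge D.\qquad\square$$

In the basic setting with $n=\lfloor\sqrt{T/k}\rfloor$, an idle agent therefore receives $O(M(k/T)^{1/4}\sqrt{\ln T})$ per round. The hired agent receives at most that much above $c_{\max}$.

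**THEOREM 5.** *RET-C is round-wise EPIC.*

PROOF. Fix $X$, $b_{-i}$ and $t$. In the warm-up, neither the choice nor the payment depends on the bids. Afterwards,
$$u_{i,t}=\big[\phi_t(a_t)-c_i(a_t)-b_{-i}(a_t)\big]-H_i.$$
Neither the function $\phi_t$ nor the number $H_i$ depends on $b_i$. By Theorem 1, the bid $b_i=c_i$ makes $a_t$ maximize the bracket over all of $A$. □

**Note (contexts).** Suppose each round carries one of $g\le T/d$ observed contexts, with separate qualities for each, as in [7]. Let the context sequence be arbitrary but fixed in advance. Run one copy of RET-C per context, each with parameters $T$ and $n=\lfloor\sqrt{T/(gd)}\rfloor$. Theorems 4 and 5 hold round by round, so they carry over. By (6), a copy used for $T'$ rounds has regret at most $nd\Delta_{\max}+8B\sqrt{dT'\ln2T}+14BT'\sqrt{d/T}$. The total is $\tilde O(\sqrt{gdT})$, with exact truthfulness.

### 3.3 MAB Mechanism: RET-I

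This subsection concerns the basic setting with *job-indexed* realizations: $Z_{i,s}$ is the outcome of agent $i$'s $s$-th job, whenever that job occurs. For i.i.d. outcomes, both kinds of table give a run the same distribution. EPIC for job-indexed tables therefore implies that, for every $\mu$, the total utility of truthful bidding stochastically dominates that of any other bid. Unlike Theorem 5, it does not cover agents who foresee in which rounds they would succeed.

An *index policy* is given by numbers $\gamma_i(s)\in[0,\infty)$, $s\ge1$. Each $\gamma_i(s)$ depends only on $Z_{i,1},\dots,Z_{i,s}$ and on public constants such as $T$. The policy hires every agent once. It then hires the agent $I_t$ that maximizes $\gamma_i(N_{i,t})-b_i$, where $N_{i,t}$ counts jobs before round $t$. Ties go to the smallest label.

Let $\bar Z_i(s)$ be the mean of agent $i$'s first $s$ outcomes. We use the MOSS index [2] and a fixed-horizon KL-UCB index [9]:
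$$\gamma_i^{\rm MOSS}(s)=M\Big(\bar Z_i(s)+\sqrt{\tfrac4s\ln\max\{1,\tfrac T{ks}\}}\Big),$$
$$\gamma_i^{\rm KL}(s)=M\max\{q\in[\bar Z_i(s),1]:s\,\mathrm{kl}(\bar Z_i(s),q)\le\ln T\}.$$
The following guarantees are standard. We check that known costs do not disturb them.

**THEOREM 6.** *With the MOSS index, $\mathcal R_T\le39M\sqrt{kT}+\sum_i\Delta(i)$. With the KL-UCB index, the policy attains the Lai–Robbins constant [16]:*
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\ln T}\le\sum_{i:\Delta(i)>0}\frac{\Delta(i)}{\mathrm{kl}(\mu_i,\ \mu_i+\Delta(i)/M)}.$$

PROOF. On any bandit with 1-subgaussian noise, MOSS has regret at most $39\sqrt{kT}$ plus the sum of the gaps [17, Theorem 9.1]. Apply this to the rewards $Z_{i,s}-c_i/M$.

For KL-UCB, let agent 1 be optimal and agent $i$ suboptimal. Put $y=\mu_i+\Delta(i)/M$, and fix $0<\varepsilon<(y-\mu_i)/2$. For $0\le x\le\mu_1-\varepsilon$ we have $\mathrm{kl}(x,\mu_1)\ge\mathrm{kl}(x,\mu_1-\varepsilon)+2\varepsilon^2$. Chernoff's bound then gives
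$$\mathbb P\big(\exists s:\gamma_1(s)<M(\mu_1-\varepsilon)\big)\le\sum_{s\ge1}\frac{\exp(-2s\varepsilon^2)}T\le\frac1{2\varepsilon^2T}.$$
Outside this event, agent $i$ receives job $s+1$ only if $\gamma_i(s)\ge M(y-\varepsilon)$. That requires $\bar Z_i(s)>\mu_i+\varepsilon$ or $s\le\ln T/\mathrm{kl}(\mu_i+\varepsilon,y-\varepsilon)$. By Hoeffding's inequality,
$$\mathbb EN_i\le1+\varepsilon^{-2}+\ln T/\mathrm{kl}(\mu_i+\varepsilon,y-\varepsilon).$$
Let $T\to\infty$ and then $\varepsilon\to0$. □

Define the *prevailing index* $g_i(s)=\min_{1\le s'\le s}\gamma_i(s')$. RET-I allocates by the index policy. In the first $k$ rounds it pays $c_{\max}$ to the hired agent. In each later round it pays every agent $i$
$$p_{i,t}=g_{I_t}(N_{I_t,t})-b_{I_t}\mathbb 1\{I_t\ne i\}+\min_{j\ne i}b_j.$$
The next lemma is the observation behind Weber's argument [20].

**LEMMA 3.** *The policies with indices $\gamma$ and $g$ make the same choices.*

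PROOF. We show by induction that in each round $t>k$ both policies choose the same agent $I$, and that the current values of $\gamma_j$ and $g_j$ agree for all $j\ne I$. This holds for $t=k+1$.

After $I$ serves, only its own indices can change. If the new $\gamma_I$ is at least the old $g_I$, then no prevailing index changes and both policies choose $I$ again. Otherwise the new $\gamma_I$ equals the new $g_I$, so the two indices agree for every agent. □

**THEOREM 7.** *For every index policy, RET-I is EPIR and EPIC with respect to job-indexed realizations.*

PROOF. Fix $Z$, $i$ and $b_{-i}$, and let $b'=(c_i,b_{-i})$. Utilities in the first $k$ rounds are nonnegative and independent of the bids. By Lemma 3, the truthful utility in a round $t>k$ is
$$\max_j[g_j(N_{j,t})-b'_j]+\min_{j\ne i}b_j,$$
which is nonnegative because $g\ge0$. This proves EPIR.

Suppose an arbitrary bid of agent $i$ leads to final counts $N_1,\dots,N_k$. The agent's utility after round $k$ is
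$$\sum_{j=1}^k\sum_{s=1}^{N_j-1}\big(g_j(s)-b'_j\big)+(T-k)\min_{j\ne i}b_j.$$
The double sum takes $T-k$ terms from $k$ nonincreasing sequences that do not depend on the bid. By Lemma 3, truthful bidding makes the policy take the largest remaining term in every round. It therefore collects the $T-k$ largest terms. □

The retainers of RET-I can be linear in $T$. We show next that this is unavoidable at logarithmic regret.

## 4. ADDITIONAL INSIGHTS THROUGH LOWER BOUNDS

Both lower bounds apply to deterministic mechanisms and to bid-independent lotteries over them. A *transcript* consists of the lottery's outcome and everything observed in one run. Throughout, $R\ge1$ bounds the regret on all instances, and $\Lambda=R(1+\ln T)$. We use three facts:

- $\int_0^1\min\{T,R/x\}\,dx\le\Lambda$.
- For $0<\eta\le1/4$, both $\mathrm{kl}(\frac12,\frac12+\eta)$ and $\mathrm{kl}(\frac12+\eta,\frac12)$ are at most $4\eta^2$.
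- If two instances differ in one agent's quality, the relative entropy between their transcripts equals the relative entropy of one outcome times that agent's expected number of jobs under the first instance [17, Lemma 15.1].

Consider the basic setting with $M=1$ and costs in $[0,1]$. Let $\rho$ bound the regret on instances with $\Delta_{\min}\ge1/2$. The *retainer bill* $\mathcal S$ is the supremum over $\mu$ of $\mathbb E\sum_is_i$ when every agent bids $1$. It is what the center spends beyond paying the highest possible cost for every job. As in [14], the proof rests on how little a low-regret run learns about the losers.

**THEOREM 8.** *Consider an EPIC mechanism with nonnegative retainers, or a lottery over such mechanisms, under either kind of realization. Let $0<\eta\le1/4$ and $\delta=4\Lambda/(T\eta)$. If*
$$\delta\le1/16\quad\text{and}\quad32\rho\eta^2\le\max\{k-1,\ \ln(1/\delta)\},$$
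*then $\mathcal S\ge(k-1)T\eta/5$.*

PROOF. Under $\mathbb P_0$ all qualities are $1/2$. Under $\mathbb P_j$ the quality of agent $j$ is raised to $1/2+\eta$. Fix an agent $i$ and let all others bid $1$. Let $N(z)$ be its number of jobs at bid $z$, and let $Q$ be its total payment at bid $0$. By (2),
$$Q=s_i+\int_0^1N(z)\,dz.\tag{7}$$

*Step 1: $Q$ is large under $\mathbb P_0$.* With cost $z<1$, agent $i$ is best by $1-z$. So $\mathbb E_0[T-N(z)]\le\min\{T,R/(1-z)\}$. Since $s_i\ge0$, we have $T-Q\le\int_0^1(T-N(z))\,dz$. The right side is nonnegative and has mean at most $\Lambda$. By Markov's inequality, the event $F=\{Q\le T-T\eta/4\}$ satisfies $\mathbb P_0(F)\le\delta$.

*Step 2: the average of $\mathbb P_j(F)$ over $j\ne i$ is at most $1/2$.* The event $F$ is determined by the transcript at bid $0$. In that run every other agent has gap $1$ under $\mathbb P_0$, and gap at least $3/4$ under $\mathbb P_j$. Its job counts therefore satisfy $\sum_{j\ne i}\mathbb E_0N_j\le\rho$ and $\mathbb E_jN_j\le4\rho/3$.

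If $32\rho\eta^2\le k-1$, the inequalities of Pinsker and Jensen bound the average by
$$\delta+\sqrt{2\eta^2\rho/(k-1)}\le1/16+1/4.$$
If instead $32\rho\eta^2\le\ln(1/\delta)$, the data processing inequality gives, for each $j\ne i$,
$$\mathbb P_j(F)\ln(1/\delta)-\ln2\le\mathrm{kl}(\mathbb P_j(F),\mathbb P_0(F))\le\tfrac{16}3\rho\eta^2\le\tfrac16\ln(1/\delta).$$
Hence $\mathbb P_j(F)\le1/6+1/4$.

*Step 3: under $\mathbb P_j$, a large $Q$ means a large retainer.* With cost $z>1-\eta$, agent $i$ is worse than agent $j$ by $z-1+\eta$. So $J=\int_{1-\eta}^1N(z)\,dz$ satisfies $\mathbb E_jJ\le\Lambda$, and $\mathbb P_j(J\ge T\eta/4)\le\delta$. When neither this event nor $F$ occurs, (7) gives
$$s_i\ge(T-T\eta/4)-T(1-\eta)-T\eta/4=T\eta/2.$$
The average of $\mathbb E_js_i$ over $j\ne i$ is thus at least $(7/16)(T\eta/2)\ge T\eta/5$.

Summing over $i$ gives $\sum_j\sum_{i\ne j}\mathbb E_js_i\ge k(k-1)T\eta/5$. Some $j$ contributes at least a $1/k$ share, which proves the claim. □

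**COROLLARY 1.** *There are absolute constants $\kappa,C>0$ for which the following hold among the mechanisms of Theorem 8.*

*(a) Suppose $C\sqrt{kT\ln2k}\le R\le\kappa k^{1/3}(T/\ln T)^{2/3}$. Regret at most $R$ forces $\mathcal S\ge(k-1)^{3/2}T/(29\sqrt R)$. RET-C achieves regret at most $R$ with $\mathcal S=O(k^{3/2}T\sqrt{\ln T/R})$.*

*(b) Fix $k$ and $\varepsilon>0$, and let $\ln T\le n\le T^{2/3-\varepsilon}$. The least retainer bill compatible with the guarantees $R=O(n+\sqrt T)$ and $\rho=O(n)$ of Theorem 2 is*
$$\Theta\big(T\sqrt{\ln T/n}\big),$$
*and RET-C attains it.*

PROOF. For (a), apply Theorem 8 with $\rho=R$ and $\eta=\sqrt{(k-1)/(32R)}$. The lower limit on $R$ gives $\eta\le1/4$, and the upper limit gives $\delta\le1/16$. For the upper bound, take $n=\lfloor R/(4k)\rfloor$ in Theorems 2 and 4, using $\Delta_{\max}\le2$.

For (b), take $\eta=\kappa'\sqrt{\ln T/n}$ with a constant $\kappa'\le1/4$. For large $T$ we have $\delta\le T^{-\min\{\varepsilon,1/7\}}$. Hence $32\rho\eta^2\le\ln(1/\delta)$ if $\kappa'$ is small enough, and Theorem 8 applies. Theorem 4 gives the matching upper bound. □

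For fixed $k$, the optimal regret $O(\sqrt T)$ therefore requires retainers of exact order $T^{3/4}\sqrt{\ln T}$.

**Note (individual rationality).** Theorem 8 needs the retainers to be nonnegative on every branch of the lottery. Suppose that with probability $1/T$ we extend the warm-up to all $T$ rounds. This reveals every designated entry, so the center can compute the retainer $s_i$ that RET-C would have paid, and can charge agent $i$ the amount $(T-1)s_i$. Both branches are deterministic and EPIC. The expected retainer is zero for every $X$, and regret grows by at most $\Delta_{\max}$.

We turn to pay-per-click auctions. There, one agent $I_t$ is shown in each round, and agent $i$ obtains $v_i\sum_tX_{i,t}\mathbb 1\{I_t=i\}$ for a private $v_i\in[0,1]$. Regret is measured against $T\max_iv_i\mu_i$. The private parameter now multiplies the random outcome. The proof below adapts the idea of flipping an unobserved click from [5, 8].

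**THEOREM 9.** *Every EPIC pay-per-click mechanism with two agents, and every lottery over such mechanisms, has worst-case regret $\Omega((T/\ln T)^{2/3})$. Neither normalization nor individual rationality is assumed.*

PROOF. Let $\eta=1/\sqrt{32R}$. Set $v_2=\mu_1=1/2$ and $\mu_2=\tau\in\{1/2,1/2+\eta\}$. When agent 1 has value $z$, the welfare gap is $|z-\tau|/2$.

Let $U(z;X)$ be agent 1's truthful utility, and $N(z)$ its number of impressions. Let $\alpha_t(X)$ be the measure of the set of bids $z\in[0,1]$ at which it is shown in round $t$. This depends only on the columns of $X$ before $t$. Myerson's identity reads
$$U(1;X)-U(0;X)=\sum_tX_{1,t}\,\alpha_t(X).\tag{8}$$

For $x\in\{0,1\}$, let $X^{t,x}$ agree with $X$ before round $t$, have entry $x$ at position $(1,t)$, and be zero elsewhere. Let $f_t$ be $U(1;X^{t,1})-U(1;X^{t,0})$, clipped to $[0,1]$. The run with bid 1 on $X^{t,x}$ repeats the first $t-1$ rounds of the run on $X$, and afterwards meets only known entries. So $f=\sum_tf_t$ is determined by the transcript at bid 1 on $X$.

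Suppose the run with bid 0 on $X$ does not show agent 1 in round $t$. Then $U(0;X^{t,1})=U(0;X^{t,0})$, and (8) gives $f_t=\alpha_t(X)$. Since $\sum_t\alpha_t=\int_0^1N(z)\,dz$, it follows that $|f-\int_0^1N(z)\,dz|\le N(0)$.

The regret bound gives $\mathbb EN(0)\le4R$ and
$$\mathbb E\Big|\int_0^1N(z)\,dz-T(1-\tau)\Big|\le\int_0^1\min\Big\{T,\frac{2R}{|z-\tau|}\Big\}dz\le4\Lambda.$$
Thus $\mathbb E|f-T(1-\tau)|\le8\Lambda$ for both values of $\tau$. Guess the value of $\tau$ for which $T(1-\tau)$ is nearer to $f$. This guess errs with probability at most $16\Lambda/(T\eta)$ in each case.

When $\tau=1/2$, the run with bid 1 shows agent 2 at most $4R$ times in expectation. By Pinsker's inequality, its two transcript laws are within total variation distance $\eta\sqrt{8R}=1/2$. The two error probabilities must therefore sum to at least $1/2$. This gives $64\Lambda\ge T\eta$, and so $R^{3/2}(1+\ln T)\ge T/363$. □

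Table 2 compares the mechanisms when one agent is selected per round.

| Mechanism | Deterministic | Truthfulness | Regret |
|---|---|---|---|
| Explore then commit [5, 7, 8] | Yes | EPIC | $\tilde O(k^{1/3}T^{2/3})$ |
| NewCB with resampling [4] | No | In expectation over coins | $O(\sqrt{kT\log T})$ |
| TSM-R [10] | No | Current round only | $O(\log T)$ per instance |
| Frozen-payment UCB [7] | Yes | Approximate | $\tilde O(\sqrt{kT})$ |
| RET-C (pays retainers) | Yes | Round-wise EPIC | $O(\sqrt{kT\log k})$ |
| RET-I (pays retainers) | Yes | EPIC, job-indexed | $O(\sqrt{kT})$, or Lai–Robbins |

Table 2: Comparison of mechanisms

## 5. SUMMARY AND FUTURE WORK

In bandit procurement, determinism, individual rationality and truthfulness against fully informed agents are compatible with $\sqrt T$ welfare regret. The $T^{2/3}$ barrier in this model comes from normalization. Retainers remove it, and we have determined how large they must be. In pay-per-click auctions the barrier survives every choice of transfers, so lower bounds for that model do not automatically carry over to procurement.

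The gain is in welfare and is paid for in transfers. A center that cares only about its own surplus may still prefer to explore and then commit.

Several questions remain. For round-indexed realizations, we do not know whether the factor $\sqrt{\log k}$ can be removed or the Lai–Robbins constant attained. Particular combinatorial structures may allow a better dependence on $B$ and $d$ than Theorem 2 gives. Finally, our proofs use fixed costs for truthfulness and stochastic outcomes for regret, so changing costs and adversarial outcomes are not covered.
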